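# NEARLY UNIFORM OPTIMIZATION WITH MANY CONSTRAINTS: THE SHARP BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effort is allocated over a nonatomic measure space and cannot be withdrawn. It is subject to finitely many separable cost constraints whose budgets grow in fixed proportions. Effectiveness is the minimum of finitely many nonnegative, increasing, separable functionals. Effort may be vector-valued if the costs are subadditive. Let $M<\infty$ be the supremum of the optimal effectiveness over an interval of budgets bounded away from zero, and let $\delta=(5\sqrt5-11)/2=0.0901699\ldots$. It is shown that for each $\varepsilon>0$, one schedule comes within $\delta M+\varepsilon$ of the optimum at every budget in the interval. The constant does not depend on the number of constraints and is best possible for this class. The same sharp bound holds for nonnegative, increasing, concave functionals under arbitrarily many nonnegative linear constraints. As a consequence, every testing problem with composite hypotheses has a randomized $p$-value whose worst-case power is within $0.0902$ of the maximin power at all levels in any prescribed compact subinterval of $(0,1)$.

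## 1. Introduction

This paper determines how much effectiveness must be given up when effort is committed before the final budget is known.

The question comes from search theory. A search plan is uniformly optimal if it maximizes the probability of detection at every time, so that the searcher need not know when the search will be called off. Koopman [8] observed that, for exponential detection, an optimal allocation can be extended to an optimal allocation of a larger amount of effort. Arkin [1] and Stone [10], [11] proved the existence of uniformly optimal plans under a single constraint. Example 3.3 of [11] shows that with two constraints, such as time and money, optimal increments need not produce an optimal total. Exact uniform optimality can also fail when there are two kinds of sensor, or when the plan must perform well against two target distributions. One is thus led to ask how close to uniform optimality a plan can always come.

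We answer this question when the resources become available at proportional rates. Put

$$\delta=\frac{5\sqrt5-11}{2}=\Big(\frac{\sqrt5-1}{2}\Big)^5=0.0901699\ldots. \tag{1.1}$$

Under the assumptions of § 2, Theorem 4.1 gives a schedule whose shortfall from the optimum is at most $\delta M+\varepsilon$ throughout a prescribed interval of positive budgets. Here $M$ is the supremum of the optimum on that interval. In search terms, the probability of detection is never more than $9.02$ percentage points below that of the best plan for the time actually elapsed. This holds for any finite number of constraints, sensors, and target distributions, and the detection function need not be concave.

Example 4.3 shows that $\delta$ cannot be reduced, either with two kinds of effort or with scalar effort and two effectiveness functionals. For scalar effort and one effectiveness functional, the case considered in [11], we show only that the best constant lies between $1/20$ and $\delta$. The proportionality of the budgets cannot be dropped. Both facts are in Example 4.4.

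The result has an application outside search theory. Stein [9] showed that most powerful tests of a composite hypothesis need not be nested as the level increases, so they need not come from a $p$-value. Huber and Strassen [7] obtained a single statistic which is minimax at all levels when the hypotheses are given by 2-alternating capacities. Zhang, Ramdas, and Wang [12] study when $p$-values with nontrivial power exist for composite hypotheses. Corollary 4.2 gives a $p$-value which is nearly maximin over a whole interval of levels, with no assumption on either hypothesis.

The closest methods are those of incremental maximization under a cardinality constraint. Building a nested solution from optimal solutions of increasing size is standard there [2], as is a random shift of the sizes [4]. For monotone submodular objectives, Bienkowski et al. [3] place the best deterministic competitive ratio between $1.25$ and $1.373$. The tangent step $p\mapsto p'$ in Case 3 of Theorem 3.5 is the step their algorithm uses. These results are multiplicative and concern a different model. The removal of randomization by Lyapunov's theorem goes back to [5].

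Section 3 solves a one-dimensional problem for concave functions, and most of the work lies there. Section 4 derives the existence theorem from it and gives the examples.

## 2. Preliminary definitions and assumptions

Increasing means nondecreasing, and $z_+=\max(z,0)$. We consider two settings.

*The separable setting.* Let $\mu$ be a nonatomic measure on $X$. For $x\in X$, let $Y(x)\subset[0,\infty)^d$ contain $0$ and be closed under the coordinatewise maximum $\vee$. Let $e_1,\dots,e_l$ and $c_1,\dots,c_k$ be nonnegative measurable functions on $\{(x,y):y\in Y(x)\}$. We assume that each $e_i(x,\cdot)$ is increasing and that

$$c_j(x,0)=0,\qquad c_j(x,y\vee y')\le c_j(x,y)+c_j(x,y'). \tag{2.1}$$

The inequality is automatic when $d=1$. An *allocation* is a measurable function $q$ with $q(x)\in Y(x)$. Define

$$E(q)=\min_i\int_Xe_i(x,q(x))\,\mu(dx),\qquad C(q)=\max_j\int_Xc_j(x,q(x))\,\mu(dx).$$

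We assume that all these integrals are finite when $C(q)<\infty$. If resource $j$ accrues at rate $b_j>0$, we divide $c_j$ by $b_j$. The $k$ constraints at time $t$ then read $C(q)\le t$.

*The concave setting.* Let $X$ be a measurable space and let $U:X\to[0,\infty]$ be measurable. An allocation is a finite measurable function $q$ with $0\le q\le U$. The functional $E$ is real-valued, nonnegative, increasing, and concave, and need not be separable. The cost is $C(q)=\sup_\nu\int q\,d\nu$, where $\nu$ runs over an arbitrary nonempty family of measures.

In either setting, let

$$E^*(t)=\sup\{E(q):C(q)\le t\}\quad\text{for }t\ge0 .$$

An *allocation schedule* is a family of allocations $\eta(\cdot,t)$, $t\ge0$, such that $\eta(x,\cdot)$ is increasing and $C(\eta(\cdot,t))\le t$.

We use the following form of Lyapunov's theorem (cf. [5], [6]): given finitely many finite nonatomic measures, every measurable set can be split into two parts which have equal mass under each of them. Repeated splitting produces binary digits. Hence there is a measurable map

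$$(u_1,u_2):X\to[0,1]^2 \tag{2.2}$$

which carries each of the given measures to a multiple of Lebesgue measure.

## 3. A one-dimensional problem

A *profile* is an increasing, concave, piecewise linear function $V$ on $[0,\infty)$ with finitely many vertices, $V(0)=0$, and $\max V=1$. Let $\bar s$ be the first point at which $V=1$. A *rule* is an increasing function $\sigma:(0,\infty)\to(0,\bar s]$ which is bounded away from $0$. Its *loss* is

$$L(t,\theta)=V(t)-\theta-\int_0^t\frac{(V(\sigma(u))-\theta)_+}{\sigma(u)}\,du\quad\text{for }t>0,\ \theta\ge0. \tag{3.1}$$

Conceptually, at time $u$ one is buying a small share of the best allocation of cost $\sigma(u)$, and $\theta$ is the value of the shares being superseded. Lemmas 3.1–3.4 will be used to prove Theorem 3.5, which says that some rule has $L\le\delta$. The numerical bounds below require only the evaluation of elementary functions at the points indicated.

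Let

$$a(s)=V(s)-sV'(s+)$$

be the intercept of the tangent at $s$. This is an increasing step function, equal to $0$ near $0$ and to $1$ exactly on $[\bar s,\infty)$. Away from the vertices,

$$\frac{d}{ds}\,\frac{V(s)-\theta}{s}=\frac{\theta-a(s)}{s^2}. \tag{3.2}$$

For $0<\alpha<1$, let $s_\alpha=\min\{s:a(s)\ge\alpha\}$. By (3.2), the vertex $s_\alpha$ maximizes $(V(s)-\alpha)/s$.

Define the increasing function

$$w(\alpha)=\begin{cases}0,&0\le\alpha<\delta,\\ \frac{256}{55}\,\alpha,&\delta\le\alpha\le\frac5{16},\\ 1/(1-\alpha),&\frac5{16}\le\alpha<1.\end{cases}$$

A *timetable* is an increasing function of the form

$$T(s)=K(s)\,w(a(s))\,s,\qquad 0.24\le K(s)\le0.2456,\qquad 0<s<\bar s,$$

extended by $T=\infty$ on $[\bar s,\infty)$. It determines the rule $\sigma(t)=\sup\{s:T(s)<t\}$, which satisfies $\sigma\ge s_\delta$. Put

$$B(t)=\int_t^\infty(t-T)_+\frac{ds}{s^2},\qquad Q(t)=\int_t^\infty(t-T)_+\,a\,\frac{ds}{s^2}.$$

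For $\theta<V(t)$, write (3.1) as $\int_0^t[h(t)-h(\sigma(u))]\,du$, where $h(s)=(V(s)-\theta)_+/s$. Then (3.2) and Fubini's theorem give

$$L(t,\theta)=\int_{V^{-1}(\theta)}^t\min(t,T)\,(\theta-a)\frac{ds}{s^2}+Q(t)-\theta B(t). \tag{3.3}$$

The first lemma reduces our estimates to straight pieces of $V$.

**LEMMA 3.1.** *Let $R(\alpha,\cdot)$ be integrable on an interval $I$ for each $\alpha$. Suppose that whenever $\alpha<\alpha'$ and $R(\alpha,s)>R(\alpha',s)$, we have $R(\alpha,s')\ge R(\alpha',s')$ for all $s'>s$. If $a$ is an increasing step function on $I$ with finitely many values, then one of its values $\alpha$ satisfies*

$$\int_IR(a(s),s)\,ds\le\int_IR(\alpha,s)\,ds .$$

*Proof.* Take adjacent steps with values $\alpha<\alpha'$. If $R(\alpha,\cdot)>R(\alpha',\cdot)$ somewhere on the first step, replace $\alpha'$ by $\alpha$ on the second. Otherwise replace $\alpha$ by $\alpha'$ on the first. The integral does not decrease and there is one step fewer. Induction proves the lemma.

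The lemma applies to $R(\alpha,s)=\alpha(t-\tau(\alpha)s)_+/s^2$ for any nonnegative increasing $\tau$, because $\alpha(t-\tau(\alpha)s)-\alpha'(t-\tau(\alpha')s)$ increases with $s$. Therefore

$$\int_t^{\bar s}(t-\tau(a)s)_+\,a\,\frac{ds}{s^2}\le\sup_\alpha\,\alpha\,\beta(\tau(\alpha))\quad\text{for }t<\bar s. \tag{3.4}$$

Here $\beta(\tau)=\int_1^\infty(1-\tau s)_+s^{-2}ds$ is decreasing. It equals $1-\tau+\tau\ln\tau$ for $\tau\le1$, and $0$ for $\tau\ge1$.

**LEMMA 3.2.** *Let $\psi_K(\alpha)=\alpha\,\beta(Kw(\alpha))$ for $0\le\alpha<1$. Then*

(a) $\psi_{0.2456}\le\delta$;

(b) *$\psi_{0.245}\le\delta+0.0004$, and $\psi_{0.245}(\alpha)\le\delta$ unless $\frac4{11}<\alpha<0.46$;*

(c) *$\psi_{0.24}\le\delta+0.0046$, and $\psi_{0.24}(\alpha)\le\delta$ for $\alpha\ge0.46$.*

*Proof.* The case $\alpha<\delta$ is trivial. The maximum of $\tau\beta(\tau)$ is attained near $\tau=0.2847$ and is less than $0.1019$. Hence on $[\delta,\frac5{16}]$ we have $\psi_{0.2456}\le\psi_{0.245}<0.0894$ and $\psi_{0.24}<0.0913$.

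For $\alpha\ge\frac5{16}$, put $\tau=K/(1-\alpha)>0.349$. We may assume $\tau<1$, and then

$$\psi_K(\alpha)-\delta=\frac{\beta(\tau)}{\tau}\,(g(\tau)-K),\qquad\text{where } g(\tau)=\tau-\frac{\delta\tau}{\beta(\tau)} .$$

On $[\frac14,1)$, Taylor's formula in the variable $-\ln\tau$ gives $\beta/\tau\le2\ln^2\tau$, which says that $\beta\beta''\le2\beta'^2$. Thus $1/\beta$ is increasing and convex there, and $g$ is concave.

We have $g(0.4)=0.24552\ldots$, $0<g'(0.4)<0.008$, and $g'(0.405)<0$. So $g<0.2456$, which proves (a). Also $g(0.385)<0.245$ and $g(\frac49)<0.24$. By concavity, $g<0.245$ for $\tau\le0.385$ and $g<0.24$ for $\tau\ge\frac49$. This gives the bounds by $\delta$ in (b) and (c). The other two bounds follow because $\beta(\tau)/\tau<0.65$ for $\tau\ge0.385$ and $\beta(\tau)/\tau<0.82$ for $\tau\ge0.349$. This proves the lemma.

By (3.4) and (c), every timetable satisfies

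$$Q(t)\le\delta+0.0046<0.095. \tag{3.5}$$

The next lemma improves this by using the bound $V\le1$.

**LEMMA 3.3.** *Let $T$ be a timetable and $t\ge s_\delta$. Write $B=B(t)$, $Q=Q(t)$, and $\zeta=1-V(t)$. Then either $Q\le B/2$, or else $B<0.17$ and*

$$Q-\kappa\zeta\le B\Big[1.2861\big(\sqrt{1+\kappa}-\sqrt{\kappa+B/2}\,\big)-0.3888\Big]\quad\text{for all }\kappa\ge0. \tag{3.6}$$

*Proof.* We may assume $B>0$, so that $\sigma=\sigma(t)>t$. Put $j=1-t/\sigma$ and $\Lambda=\ln(\sigma/t)$. Let $\pi$ be the probability measure $t\,ds/(js^2)$ on $(t,\sigma)$, and let $\bar a=\int a\,d\pi$. Since $a$ increases and $t-T$ decreases, Chebyshev's integral inequality gives $Q\le\bar aB$. We may therefore assume that $b=1-\bar a<\frac12$.

On $[\delta,1)$, the function $w$ dominates the convex function which equals $4\alpha$ for $\alpha\le\frac12$ and $1/(1-\alpha)$ for $\alpha\ge\frac12$. The inequalities of Chebyshev and Jensen give

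$$j-B=j\int\frac Tt\,d\pi\ge0.24\,\Lambda\int w(a)\,d\pi\ge\frac{0.24\,\Lambda}{b}. \tag{3.7}$$

In particular, $B\le j-0.48\Lambda\le\beta(0.48)<0.17$.

Integrating (3.2) with $\theta=1$ gives $bj\le\zeta$. Put $n=B/j$. From (3.7) and $\Lambda\ge j/(1-j/2)$ we obtain

$$Q-\kappa\zeta\le B-b(B+\kappa j)\le B\Big[1-\frac{0.24\,(n+\kappa)}{(1-n)(n-B/2)}\Big].$$

Let $y=n+\kappa$ and $\gamma=\sqrt{1+\kappa}-\sqrt{\kappa+B/2}$. By the inequality of arithmetic and geometric means,

$$\frac{(1-n)(n-B/2)}{n+\kappa}=(1+\kappa)+(\kappa+B/2)-y-\frac{(1+\kappa)(\kappa+B/2)}{y}\le\gamma^2 .$$

Thus $Q-\kappa\zeta\le B(1-0.24/\gamma^2)$. Bounding this concave function of $\gamma$ by its tangent at $\gamma=0.72$ gives (3.6) and proves the lemma.

**LEMMA 3.4.** *Let $T$ be a timetable such that either*

(i) *$K\le0.245$ everywhere, or*

(ii) *$K(s)=0.24$ whenever $V(s)>1-\delta$.*

*Then $L(t,\theta)\le\delta$ for $t>0$ and $\theta\ge\delta$.*

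*Proof.* Since $L$ is continuous in $\theta$ and $L\le0$ for $\theta\ge V(t)$, we may assume $\delta<\theta<V(t)$. Let $t'=\max(t,s_\theta)$, and let $B$, $Q$, $\zeta$ be the quantities of Lemma 3.3 at $t'$. Since $\theta-a$ changes sign at $s_\theta$, (3.3) gives

$$L(t,\theta)\le Z+Q-\theta B,\qquad\text{where } Z=\int_{V^{-1}(\theta)}^{s_\theta}T\,(\theta-a)\frac{ds}{s^2}.$$

Substitute $v=V(s)$, so that $ds/s=dv/(v-a)$, and regard $K$ as a function of $v$. Lemma 3.1 applies to $K(v)w(\alpha)(\theta-\alpha)/(v-\alpha)$, because $(v-\alpha')/(v-\alpha)$ increases with $v$ when $\alpha<\alpha'<\theta<v$. So for some $\alpha<\theta$,

$$Z\le w(\alpha)(\theta-\alpha)\int_\theta^{1-\zeta}\frac{K(v)\,dv}{v-\alpha}.$$

We may take $\alpha\ge\delta$, since $w$ vanishes below $\delta$.

We claim that there are $\bar K\in\{0.245,\,0.2456\}$ and $D>0$ such that

$$\int_\theta^{1-\zeta}\frac{K(v)\,dv}{v-\alpha}\le\bar K\ln\frac{D}{\theta-\alpha},\qquad \bar KD\le\exp(1)\,\delta\,(1-\alpha)-0.24\,\zeta. \tag{3.8}$$

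Note that $\exp(1)\delta=0.245107\ldots$. If (i) holds, or if $\theta\ge1-\delta$, take $\bar K=0.245$ and $D=1-\zeta-\alpha$. Otherwise the integral is at most

$$0.24\ln\frac{1-\zeta-\alpha}{\theta-\alpha}+0.0056\ln\frac{1-\delta-\alpha}{\theta-\alpha}.$$

By concavity of the logarithm we may take $\bar K=0.2456$ and $\bar KD=0.2456(1-\alpha)-0.24\zeta-0.0056\delta$. The claim follows because $0.2456-0.0056\delta<0.2451$.

For positive $z$ and $\tau$ we have $\tau z\ln(D/z)-Bz\le\tau D\exp(-1-B/\tau)$. Apply this with $z=\theta-\alpha$ and $\tau=\bar Kw(\alpha)$, and use (3.8). The result is

$$L(t,\theta)\le F(\alpha,B)+Q-\rho\,G\,\zeta, \tag{3.9}$$

where $\rho=0.24/\exp(1)=0.08829\ldots$ and

$$G=w(\alpha)\exp\Big(-\frac{B}{0.2456\,w(\alpha)}\Big),\qquad F(\alpha,B)=\delta(1-\alpha)G-\alpha B .$$

We need three bounds on $F$:

$$F(\alpha,0.19)\le-0.0049\quad\text{for }\alpha\ge\delta, \tag{3.10}$$

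$$F(\alpha,B)\le0.0787-0.457B\quad\text{for }\delta\le\alpha\le\tfrac14,\ B\le0.17, \tag{3.11}$$

$$F(\alpha,B)\le\delta-0.564B+0.354B^2\quad\text{for }\alpha\ge\tfrac14,\ B\le0.17. \tag{3.12}$$

Observe that $F$ is convex and decreasing in $B$, that $F(\alpha,0)\le\delta$, and that $F$ decreases in $\alpha$ on $[\frac5{16},1)$. It therefore suffices to consider $\alpha\le\frac5{16}$. There $F=\alpha H$, where

$$H(\alpha,B)=c(1-\alpha)\exp(-x)-B,\qquad x=\frac B{c'\alpha},$$

with $c=\frac{256}{55}\delta\approx0.41970$ and $c'=\frac{256}{55}(0.2456)\approx1.14316$. The function $H$ increases in $\alpha$ when $B(1-\alpha)\ge c'\alpha^2$, and this holds for $B\ge0.17$.

At $\alpha=0.175,\ \frac14,\ \frac5{16}$, the values of $H(\alpha,0.19)$ are below $-0.056$, $-0.028$, $-0.020$. Multiplying them by $\delta$, $0.175$, $\frac14$, respectively, proves (3.10).

For $\alpha\le\frac14$ we have $F(\alpha,0)\le0.0787$ and $F(\alpha,0.17)\le\frac14H(\frac14,0.17)<0.001$. Convexity gives (3.11).

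For $\frac14\le\alpha\le\frac5{16}$ and $B\le0.17$, we have $x\le0.6$, $B\le0.36x$, and

$$\frac{\partial F}{\partial\alpha}=c\,[1-2\alpha+(1-\alpha)x]\exp(-x)-B\ge c\Big(\frac38+\frac{11x}{16}\Big)\exp(-x)-B .$$

The first term on the right is unimodal in $x$. Its endpoint values show that it exceeds $0.15$ on $[0,0.4]$ and $0.18$ on $[0.4,0.6]$. So the derivative is positive and $F(\alpha,B)\le F(\frac5{16},B)$. The inequality $\exp(-x)\le1-x+x^2/2$ now gives (3.12).

We return to (3.9). Suppose first that $Q\le B/2$. The convex function $F(\alpha,B)+B/2$ is at most $\delta$ at $B=0$ and, by (3.10), at $B=0.19$. This settles $B\le0.19$. For $B\ge0.19$, (3.5) and (3.10) give $L\le0.0901<\delta$.

Otherwise $B<0.17$ and (3.6) holds. If $\alpha\ge\frac14$, take $\kappa=0.1027-B/2$. Then $\rho G\ge\rho\,(w(\frac14)-B/0.2456)\ge\kappa$. The difference of square roots in (3.6) is at most $0.7297-0.238B$, so $Q-\kappa\zeta\le0.55B-0.3B^2$. By (3.12),

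$$L\le\delta-0.014B+0.054B^2\le\delta .$$

If $\alpha\le\frac14$, take $\kappa=0.0787-0.457B$. Since $\rho\ge\delta(1-\alpha)$, we have $\rho G\ge F$. Hence (3.9) and (3.11) give $L\le F(1-\zeta)+Q\le\kappa+Q-\kappa\zeta$. The difference of square roots is now at most $0.7581-0.293B$, so

$$L\le0.0787+0.1292B-0.376B^2<0.09 .$$

This proves the lemma.

**THEOREM 3.5.** *For every profile there is a rule such that $L(t,\theta)\le\delta$ for all $t>0$ and $\theta\ge0$.*

*Proof.* For a rule given by a timetable, $V(\sigma)\ge\delta$, so $L(t,\cdot)$ is affine on $[0,\delta]$. If the timetable satisfies the hypothesis of Lemma 3.4, it is therefore enough to show that

$$L(t,0)=Q(t)-\int_0^t\min(t,T)\,a\,\frac{ds}{s^2}\le\delta. \tag{3.13}$$

Let $s^*=\min(s_{0.46},\,2.9\,s_{0.35})$. We distinguish three cases. Timetables handle the first two. The third contains the extremal profile and needs a different rule.

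*Case 1: $s_{0.35}\ge1.16\,s_\delta$.* Take $K=0.245$. If $t\ge1.05\,s_\delta$, the integral in (3.13) is at least $0.245\,w(\delta)\,\delta\ln1.05>0.0004$. Then (3.13) follows from (3.4) and Lemma 3.2(b).

If $t<1.05\,s_\delta$, then $a<0.35$ on $(t,1.1t)$. Apply Lemma 3.1 to $Q(t)$ separately on $(t,1.1t)$ and $(1.1t,\bar s)$. This replaces $a$ by two steps with values $\alpha_1\le\alpha_2$, where $\alpha_1<0.35$. If $\alpha_2\notin(\frac4{11},0.46)$, one more application and Lemma 3.2(b) give $Q(t)\le\delta$.

Suppose $\alpha_2\in(\frac4{11},0.46)$. For $1\le y\le1.1$, the function $P(\alpha)=\alpha(1-0.245\,w(\alpha)y)$ is positive and increasing on $[\delta,0.46]$, and it is less than $P(0.35)$ on $[0,\delta)$. Hence

$$P(\alpha_2)-P(\alpha_1)\ge P(\tfrac4{11})-P(0.35)>0.0047 .$$

Integrating against $dy/y^2$, where $y=s/t$, gives $Q(t)\le\psi_{0.245}(\alpha_2)-0.0047/11\le\delta$.

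*Case 2: $V(s^*)\le1-\delta$.* Let $t^*=1.04\,s_{0.35}$, and define

$$\tau(\alpha)=\min\{0.2456\,w(\alpha),\ \max(0.24\,w(\alpha),\tfrac49)\},$$

$$T(s)=\max\{0.24\,w(a(s))\,s,\ \min(\tau(a(s))\,s,\ t^*)\}.$$

This is a timetable. For $s\ge s_{0.46}$ we have $\tau(a)=0.24\,w(a)$, and for $s\ge2.9\,s_{0.35}$ we have $0.24\,w(a)s>t^*$. So $K=0.24$ for $s\ge s^*$, and condition (ii) of Lemma 3.4 holds.

If $t\ge t^*$, the integral in (3.13) is at least $0.24\,w(0.35)(0.35)\ln1.04>0.005$, and (3.5) gives (3.13). If $t<t^*$, then $(t-T)_+=(t-\tau(a)s)_+$ on $(0,\bar s)$. By Lemma 3.2(a) and (c), $\alpha\beta(\tau(\alpha))\le\delta$ for every $\alpha$; where $\tau(\alpha)=\frac49$, compare with $\alpha=0.46$. Thus (3.4) gives $Q(t)\le\delta$.

*Case 3: $s_{0.35}<1.16\,s_\delta$ and $V(s^*)>1-\delta$.* Write $f(s)=V(s)/s$, a decreasing function. Since $s_{0.35}$ maximizes $(V-0.35)/s$,

$$V(s_\delta)\ge\frac{V(s_{0.35})}{1.16}\ge\frac{0.35+(0.65-\delta)/2.9}{1.16}>0.46. \tag{3.14}$$

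By (3.2), $f(s_\delta)-f(s_{0.35})\le0.35(1-1/1.16)/s_\delta<\delta/s_\delta$. Since $s_\delta$ maximizes $(V-\delta)/s$, it follows that

$$V(s)\le\delta+f(p)\,s\quad\text{for }s\ge0\text{ and }0<p\le s_{0.35}. \tag{3.15}$$

If $V(s_{0.35})\ge1-\delta$, use the constant rule $\sigma=s_{0.35}$. Its loss is at most $\delta$ at $\theta=0$ by (3.15), is at most $\delta$ for $\theta\ge V(\sigma)$, and is affine in between. So assume $V(s_{0.35})<1-\delta$.

For a vertex $p\in[s_\delta,s_{0.35}]$, let $p'=s_{V(p)}$. Then $p'>p$, and $p'$ increases with $p$. By (3.14), $V(p')\ge V(s_{0.46})>1-\delta$. Choose the first such vertex with $V'(p+)\le f(p')$, or $p=s_{0.35}$ if there is none. Rescale the $s$-axis so that $p=1$, and put

$$v=V(1),\qquad r=f(p'),\qquad\omega=\frac{V(p')-v}{p'},\qquad A=v-r .$$

Then $V(s)\le v+\omega s$ for all $s$.

Use the rule $\sigma(t)=1$ for $t\le\delta/\omega$ and $\sigma(t)=p'$ afterward. Its loss is piecewise affine in $\theta$, so it suffices to check $\theta=V(p')$, $v$, and $0$. First, $L(t,V(p'))\le1-V(p')<\delta$. Second, $L(t,v)=V(t)-v-(\omega t-\delta)_+\le\delta$. Third, $L(t,0)\le\delta$ for $t\le\delta/\omega$ by (3.15). For larger $t$ we have $L(t,0)=V(t)-rt-\delta A/\omega$. It remains to prove

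$$N:=\max_s\,(V(s)-rs)\le\delta+\frac{\delta A}{\omega}. \tag{3.16}$$

Since $V(p')\le1$, we have $\omega\le r(1-v)\le(1-A)^2/4$. Therefore

$$\delta+\frac{\delta A}\omega\ge\delta\Big(\frac{1+A}{1-A}\Big)^2\ge A. \tag{3.17}$$

The last inequality is the source of the constant: the maximum of $A(1-A)^2/(1+A)^2$ on $[0,1]$ is attained at $A=\sqrt5-2$ and equals $\delta$.

Suppose $V'(1+)\le r$. If $V'(1-)\ge r$, then $N=A$ and (3.17) applies. If $V'(1-)<r$, the choice of $p$ as the first vertex forces $p=s_\delta$, and then $N\le a(1-)<\delta$.

Suppose finally that $V'(1+)>r$. Then $p=s_{0.35}$ and $A>a(1)\ge0.35$. By (3.17), the right side of (3.16) exceeds $0.38$. If $\omega\le\delta$, take the convex combination of slope $r$ of the two majorants $\delta+vs$ and $v+\omega s$. It gives

$$N\le\delta+A\,\frac{v-\delta}{v-\omega}\le\delta+A\le\delta+\frac{\delta A}\omega .$$

If $\omega>\delta$, put $z=\delta/(1-v)$. Then $z<r$ and $z+\delta/z<1-A<0.65$, so $0.2<z<0.45$. Let $v''=V(s_{0.46})$ and $\omega''=(v''-0.46)/s_{0.46}$. Since $\omega\ge(v''-v)/s_{0.46}$ and $v''>1-\delta>v>0.46$,

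$$\omega''\le\omega\,\frac{v''-0.46}{v''-v}\le r(1-v)\,\frac{0.54-\delta}{1-\delta-v}\le\frac{0.45\,r}{1-z}.$$

Hence $r-\omega''\ge z(1-0.45/(1-z))$. This concave function of $z$ exceeds $0.08$ at both ends of $[0.2,0.45]$. The maximum in (3.16) is attained at some $s\ge1$, and $V(s)\le0.46+\omega''s$. So $N\le0.38$, and the theorem is proved.

## 4. Existence of nearly optimal schedules

**THEOREM 4.1.** *Assume the separable or the concave setting of § 2. Let $J=[t_0,t_1]$ or $J=[t_0,\infty)$, where $t_0>0$, and suppose $M=\sup_{t\in J}E^*(t)<\infty$. Then for each $\varepsilon>0$ there is an allocation schedule $\eta$ such that*

$$E(\eta(\cdot,t))\ge E^*(t)-\delta M-\varepsilon\quad\text{for }t\in J. \tag{4.1}$$

*If $E^*(t)\to0$ as $t\to0$, one may take $t_0=0$. In neither setting can $\delta$ be replaced by a smaller number.*

*Proof.* The function $E^*$ is nonnegative and increasing. It is also concave. In the concave setting this follows by taking convex combinations. In the separable setting one uses two allocations on complementary sets $\{u_2<\lambda\}$ and $\{u_2\ge\lambda\}$, with (2.2) applied to their effectiveness and cost densities.

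Choose points $t_0=z_1<\dots<z_n$ of $J$, and let $z_0=0$. Let $V$ be the polygon through the origin and the points $(z_i,E^*(z_i))$, $i\ge1$, continued as a constant beyond $z_n$. Then $V$ is concave and $V\le M$. With a suitable choice of points, $V\ge E^*-\varepsilon/2$ on $J$. If $V=0$, the zero schedule satisfies (4.1), so assume otherwise. Let $q_0=0$, and choose allocations $q_i$ with $C(q_i)\le z_i$ and $E(q_i)\ge V(z_i)-\varepsilon/2$.

Let $\sigma$ be the rule given by Theorem 3.5 for the profile $V/\max V$. Define

$$m(t)=\int_0^t\frac{du}{\sigma(u)},\qquad S(m(t))=\sigma(t),\qquad I(t)=\big((m(t)-1)_+,\ m(t)\big].$$

Then $S$ is increasing, and

$$\int_0^{m(t)}S(m)\,dm=t,\qquad\int_{I(t)}V(S(m))\,dm\ge V(t)-\delta M. \tag{4.2}$$

The inequality is the bound on (3.1), multiplied by $\max V$. It is applied with $\theta=0$ if $m(t)\le1$, and with $\theta=V(S(m(t)-1))/\max V$ otherwise.

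In the concave setting, let $q^s$, $0\le s\le z_n$, be the piecewise linear interpolation with $q^{z_i}=q_i$. Define

$$\eta(\cdot,t)=\min\Big(U,\ \int_0^{m(t)}q^{S(m)}\,dm\Big). \tag{4.3}$$

This increases with $t$, and its cost is at most $t$ by (4.2). It dominates $\int_{I(t)}q^{S(m)}dm$, which is a convex combination of $q_0,\dots,q_n$. The monotonicity and concavity of $E$, together with (4.2), give (4.1).

In the separable setting, take the map (2.2) for the measures whose densities are the effectiveness and cost densities of $q_0,\dots,q_n$. For $z_{i-1}<s\le z_i$, let $q^s(x)=q_i(x)$ if $u_2(x)\le(s-z_{i-1})/(z_i-z_{i-1})$, and $q^s(x)=q_{i-1}(x)$ otherwise. Then $C(q^s)\le s$ and $E(q^s)\ge V(s)-\varepsilon/2$. Define

$$\eta(x,t)=\bigvee\big\{q^{S(m)}(x):\ 0<m\le m(t),\ m-u_1(x)\text{ is an integer}\big\},$$

where an empty maximum is $0$. This is a finite maximum, so it lies in $Y(x)$. It is measurable and increases with $t$.

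By (2.1), its cost densities are at most the sums of those of its terms. By monotonicity, its effectiveness densities are at least those of the term with $m\in I(t)$, when there is one. Since $(u_1,u_2)$ is uniformly distributed under each of the measures involved, integration gives

$$C(\eta(\cdot,t))\le\int_0^{m(t)}S(m)\,dm,\qquad E(\eta(\cdot,t))\ge\int_{I(t)}V(S(m))\,dm-\frac\varepsilon2 .$$

Now (4.2) shows that $\eta$ is a schedule satisfying (4.1).

If $E^*(t)\to0$, apply the result with $t_0>0$ so small that $E^*(t_0)\le\varepsilon$. Below $t_0$, (4.1) is then trivial. Sharpness is shown in Example 4.3, and the theorem follows.

For the application to testing, let $\mathcal P$ and $\mathcal Q$ be nonempty families of probability measures on a measurable space. A test is a measurable function $q$ with $0\le q\le1$. The maximin power at level $t$ is

$$\Pi(t)=\sup\Big\{\inf_{Q\in\mathcal Q}\int q\,dQ:\ \sup_{P\in\mathcal P}\int q\,dP\le t\Big\}.$$

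A randomized $p$-value is a function $p$ of the observation and an independent uniform variable such that $P(p\le t)\le t$ for all $P\in\mathcal P$ and $0\le t\le1$.

**COROLLARY 4.2.** *For any $\mathcal P$, $\mathcal Q$, and $0<t_0\le t_1<1$, there is a randomized $p$-value such that*

$$\inf_{Q\in\mathcal Q}Q(p\le t)\ge\Pi(t)-0.0902\,\Pi(t_1)\quad\text{for }t_0\le t\le t_1 .$$

*The statement is false if $0.0902$ is replaced by a number less than $\delta$.*

*Proof.* Use the concave setting with $U=1$, $E(q)=\inf_Q\int q\,dQ$, and $C(q)=\sup_P\int q\,dP$. Take $\varepsilon=(0.0902-\delta)\Pi(t_1)$, which is positive because $\Pi(t_1)\ge t_1$. The schedule (4.3) is continuous in $t$. For $\xi$ uniform on $(0,1)$, let $p=\min(1,\inf\{t:\eta(x,t)\ge\xi\})$. For $t<1$, the conditional probability of $p\le t$ given $x$ is $\eta(x,t)$. This proves the first assertion. The second is shown in the next example.

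*Example 4.3.* We show that $\delta$ is best possible. Let $v=(\sqrt5-1)/2$, so that $v+v^2=1$ and $v-v^2=v^3$. Let $X$ consist of three unit intervals with Lebesgue measure, and let $Y(x)=\{0,1\}$. Write $y_0,y_1,y_2$ for the fractions of these intervals on which $q=1$. Take

$$C(q)=v^2y_1+y_2,\qquad E(q)=\min(vy_1+y_2,\ vy_0+v^2y_2).$$

Then $E^*(v^2)=v$ and $E^*(1)=1=M$. Suppose a schedule falls short by at most $\ell$ at both of the budgets $v^2$ and $1$. Let $y$ be its value of $y_1$ at the first budget. There $E\le v^2+v^3y$, so $\ell\ge v^3(1-y)$. At the second budget $y_2\le1-v^2y$, so $E\le1-v^4y$ and $\ell\ge v^4y$. Hence

$$\ell\ge\frac1{v^{-3}+v^{-4}}=v^5=\delta .$$

Regarding $(y_0,y_1,y_2)\in[0,1]^3$ as the allocation gives the same example in the concave setting.

The same computation applies to a search with one target distribution and two sensors. Take $X=[0,1]$, $Y(x)=\{0,1\}^2$, cost density $v^2y_1+y_2$, and detection probability $\max(vy_1,y_2)$. This probability is at most $\min(vy_1+y_2,\ v+v^2y_2)$, and the two optimal values are unchanged.

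For testing, take a space of four points and a small $h>0$. Let $\mathcal P$ consist of $(0,\ v^2h,\ h,\ 1-h-v^2h)$, and let $\mathcal Q$ consist of $(0,v^2,v,0)$ and $(v^2,0,v^3,v^2)$. A test of level at most $h$ is $O(h)$ at the fourth point. In terms of its values $y_0,y_1,y_2$ at the other points, its size is at least $hC$ and its minimum power is $vE+O(h)$. So every $p$-value falls short by at least $(\delta-O(h))\,\Pi(h)$ at one of the levels $v^2h$ and $h$.

*Example 4.4.* We finish with two examples having scalar effort, one effectiveness functional, and two constraints. As above, $y_i$ denotes the fraction of a unit interval which is searched.

First let $E=2y_1+y_2+3y_3$, with costs $y_1+y_3$ and $y_2+2y_3$, and let $J=[1,2]$. Then $E^*(1)=3$ and $E^*(2)=5=M$. At budget $1$ we have $E\le\frac52+\frac12y_2$, and at budget $2$ we have $E\le5-\frac12y_2$. Since $y_2$ cannot decrease, every schedule falls short by at least $\frac14=M/20$ at one of these budgets. Thus the best constant for this subclass lies in $[1/20,\ \delta]$. We have not determined it.

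Next let $E=y_1+2y_2$, with costs $y_1+y_2$ and $y_2$, and let the budget vector move from $(1,0)$ to $(1,1)$. The optimal values are $1$ and $2$. If $y$ is the value of $y_1$ at the first budget, the two shortfalls are at least $1-y$ and $y$. One of them is at least $\frac12=M/4$. So Theorem 4.1 does not extend to budgets which grow in varying proportions.
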